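# Optimal Bag Sizes for Distribution Regression with Bag-Dependent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distribution regression each input is a probability distribution, seen through a bag of $N$ points. Existing theory treats the label as independent of the bag given the distribution, although in motivating examples the label is computed from the bag. We ask how large the bags must be without this independence. For a kernel with Hölder exponent $h$ and a regression function of regularity $r\in[\frac12,1]$, we show under mild conditions that finite bags cause a minimax error of exact order $N^{-hr/(2hr+1)}$. No number of bags removes this error, and the lower bound persists for labels that are deterministic functions of the bag. For $h=1$, the bag size of Fang, Guo and Zhou is therefore necessary for every algorithm. For $h<1$, regularized least squares still needs that size in the worst case, but a new algorithm that uses small sub-bags as instruments reaches the optimal learning rate with polynomially smaller bags.

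**Keywords:** Distribution regression, mean embedding, multiple instance learning, differential measurement error, minimax learning rate

## 1 Introduction

Many data sets attach one label to a whole collection of observations. Distribution regression models such data in two stages. Probability distributions $x_1,\dots,x_l$ on a compact metric space $\tilde X$ are drawn at random and remain hidden. For each $i$ we observe a real label $y_i$ and a *bag* $\mathbf s_i$ of $N$ points drawn independently from $x_i$. The task is to learn the expected label as a function of the distribution.

Three examples show that the label often depends on the very points in the bag. In multiple instance learning [7], a bag is labeled according to the instances it contains. In the medical example of [20], the bag is a series of blood tests, and the label is a health indicator that may be inferred from those tests. In studies of change, the label is a follow-up value minus the average of the bag, so it contains the sampling error of that average [14]. The first two examples are also used as motivation in [8].

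Let $k$ be a Mercer kernel on $\tilde X$ with reproducing kernel Hilbert space (RKHS) $H$. The mean embedding of a distribution $x$ is $\mu_x=\int k(\cdot,s)\,dx(s)$, and $X_\mu\subset H$ is the set of all mean embeddings. We assume that $\tilde X$ has at least two points and that $k$ is characteristic, so that $\mu_x$ determines $x$. Write $\rho$ for the law of $(\mu_x,y)$, and $f_\rho(\mu_x)=E[y\mid x]$ for the regression function. Given a Mercer kernel $K$ on $X_\mu$ with RKHS $(\mathcal H_K,\|\cdot\|_K)$, the standard algorithm for the sample $\hat D=\{(\mathbf s_i,y_i)\}_{i=1}^l$ is
$$
f_{\hat D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l\big(f(\mu_{\hat x_i})-y_i\big)^2+\lambda\|f\|_K^2\Big\},\tag{1}
$$
where $\hat x_i$ is the empirical distribution of $\mathbf s_i$.

Szabó et al. [20] found a bag size at which (1) learns as fast as if the $x_i$ were observed. Fang, Guo and Zhou [8] removed a logarithmic factor from that size. Both analyses regard the bags as i.i.d. samples after conditioning on the labels, which amounts to assuming that
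$$
y\ \text{ and }\ \mathbf s\ \text{ are independent given }x.\tag{2}
$$
In general the three examples violate (2).

The purpose of this paper is to determine the optimal bag size when (2) is dropped. Section 2 introduces a new algorithm and states matching upper and lower bounds. Section 3 relates them to earlier work. Section 4 analyzes the algorithm, and Section 5 proves the main results. A moment estimate is deferred to the appendix.

## 2 Main Results

By a *model* we mean a law of $(x,\mathbf s,y)$ under which $|y|\le M$ and the conditional law of $\mathbf s$ given $x$ is $x^{\otimes N}$. The dependence of $y$ on $(x,\mathbf s)$ is otherwise arbitrary. The triples $(x_i,\mathbf s_i,y_i)$ are independent draws from one model.

Put $K_\mu=K(\mu,\cdot)$ and $\kappa=\sup_\mu\|K_\mu\|_K$. As in [8, 20], we assume that for some $h\in(0,1]$ and $L>0$,
$$
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^h\qquad\forall\mu,\mu'\in X_\mu.\tag{3}
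$$
Let $\|\cdot\|_\rho$ be the $L^2$-norm for the law of $\mu_x$, and let $L_Kf=E[f(\mu_x)K_{\mu_x}]$ be the integral operator. For fixed $r\in[\frac12,1]$, $\alpha>\frac12$ and $R,c_0>0$, the *regularity condition* and the *capacity condition* are
$$
f_\rho=L_K^rg_\rho\quad\text{with }\|g_\rho\|_\rho\le R,\tag{4}
$$
$$
\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le c_0\lambda^{-\frac1{2\alpha}}\qquad\forall\lambda>0.\tag{5}
$$
Let $\mathcal P_N$ be the class of models with bag size $N$ that satisfy (4) and (5). Its minimax risk is
$$
\mathcal R_{l,N}=\inf_{\hat f}\sup_{P\in\mathcal P_N}E\|\hat f-f_\rho\|_\rho,
$$
where $\hat f$ ranges over all estimators based on $\hat D$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the kernels and on $h,r,\alpha,M,R,c_0$, but not on $l$, $N$, the tuning parameters or the model. The same applies to the threshold in the phrase "for large $N$".

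We now define the algorithm. Choose an integer $1\le m\le N$ and put $q=\lfloor N/m\rfloor$. Cut the first $qm$ points of $\mathbf s_i$ into $q$ sub-bags of size $m$, with empirical distributions $\hat x_i^{(1)},\dots,\hat x_i^{(q)}$. Set
$$
\Psi_i=\frac1q\sum_{j=1}^qK_{\mu_{\hat x_i^{(j)}}},\qquad\hat\lambda=\lambda+\frac1l\sum_{i=1}^l\|\Psi_i-K_{\mu_{\hat x_i}}\|_K^2.\tag{6}
$$
The estimator $f_{\hat D,\lambda,m}$ is the solution $f\in\mathcal H_K$ of
$$
\hat\lambda f=\frac1l\sum_{i=1}^l\big(y_i-f(\mu_{\hat x_i})\big)\Psi_i.\tag{7}
$$
Thus residuals are computed from full bags and tested against the *instruments* $\Psi_i$. By Lemma 6 the solution exists and is unique. It equals $\sum_j\beta_j\Psi_j$, where $(\Gamma+l\hat\lambda I)\beta=(y_i)_{i=1}^l$ and $\Gamma_{ij}=\Psi_j(\mu_{\hat x_i})$. The choice $m=N$ gives back (1).

Our bounds improve when the kernel also satisfies, for some $L'$,
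$$
|K(\mu,\mu'')-K(\mu',\mu'')|\le L'\|\mu-\mu'\|_H^{2h}\qquad\forall\mu,\mu',\mu''\in X_\mu.\tag{8}
$$

**Theorem 1.** *Let $P\in\mathcal P_N$ and $\max\{m^{-h},l^{-\frac{2\alpha}{2\alpha+1}}\}\le\lambda\le1$. Then*
$$
E\|f_{\hat D,\lambda,m}-f_\rho\|_\rho\le C\Big(\lambda^r+\frac{\lambda^{-\frac1{4\alpha}}}{\sqrt l}+\frac{m^{\frac{1-h}2}}{\sqrt{\lambda N}}+N^{-\frac h2}\Big).\tag{9}
$$
*If (8) holds, the last term can be replaced by $N^{-hr}$.*

**Theorem 2.** *Let $P\in\mathcal P_N$. With $\lambda=\max\{l^{-\frac{2\alpha}{4\alpha r+1}},N^{-\frac h{2hr+1}}\}$ and $m=\lceil\lambda^{-1/h}\rceil$,*
$$
E\|f_{\hat D,\lambda,m}-f_\rho\|_\rho\le C\Big(l^{-\frac{2\alpha r}{4\alpha r+1}}+N^{-\frac{hr}{2hr+1}}+N^{-\frac h2}\Big).\tag{10}
$$
*The last term can be omitted if $2r(1-h)\le1$, in particular if $h\ge\frac12$. It can also be omitted if (8) holds. Algorithm (1), with $\lambda=\max\{l^{-\frac{2\alpha}{4\alpha r+1}},N^{-\frac h{2r+1}}\}$, satisfies*
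$$
E\|f_{\hat D,\lambda}-f_\rho\|_\rho\le C\Big(l^{-\frac{2\alpha r}{4\alpha r+1}}+N^{-\frac{hr}{2r+1}}\Big).\tag{11}
$$

For a lower bound, $h$ must be the true exponent of the kernel somewhere. Fix distinct points $t_0,t_1\in\tilde X$. For $p\in[0,1]$ put $\nu_p=(1-p)\delta_{t_0}+p\delta_{t_1}$ and $\varphi(p)=K_{\mu_{\nu_p}}$. The *nondegeneracy condition* is that for some $c_1>0$,
$$
\|\varphi(p)\|_K^2\|\varphi(p')\|_K^2-\langle\varphi(p),\varphi(p')\rangle_K^2\ge c_1|p-p'|^{2h}\qquad\forall p,p'\in[0,1].\tag{12}
$$

**Theorem 3.** *Assume (12) and one of the following:*

- *(i) $\alpha\le h+\frac12+\frac1{2r}$;*
- *(ii) $\varphi$ is infinitely differentiable on $[0,1]$;*
- *(iii) $\varphi$ takes values in a finite-dimensional subspace.*

*Let $c_0\ge c_*$, where $c_*$ is a constant depending only on the kernels, $h$, $r$ and $\alpha$.*

*(a) For large $N$, two models in $\mathcal P_N$ have the same law of $x$ and the same law of $(\mathbf s,y)$, while their regression functions are at $L^2$-distance at least $cN^{-\frac{hr}{2hr+1}}$. For all $l,N\ge1$,*
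$$
\mathcal R_{l,N}\ge cN^{-\frac{hr}{2hr+1}}.\tag{13}
$$

*(b) Suppose that $\tilde X$ has no isolated points. For large $N$ and all $l$, (13) remains true when $\mathcal P_N$ is restricted to models in which $y$ is a deterministic symmetric function of $\mathbf s$.*

**Corollary 4.** *Assume the hypotheses of Theorem 3, and either $2r(1-h)\le1$ or (8). A sequence $N=N(l)$ satisfies $\mathcal R_{l,N}=O\big(l^{-\frac{2\alpha r}{4\alpha r+1}}\big)$ if and only if $N(l)$ is bounded below by a positive multiple of*
$$
l^{\frac{2\alpha(1+2hr)}{h(4\alpha r+1)}}.\tag{14}
$$
*If the one stage minimax risk under (4) and (5) has order $l^{-\frac{2\alpha r}{4\alpha r+1}}$, as in the setting of [4], then*
$$
\mathcal R_{l,N}\asymp l^{-\frac{2\alpha r}{4\alpha r+1}}+N^{-\frac{hr}{2hr+1}}.
$$

The main examples are the kernels
$$
K(\mu,\mu')=\exp\big(-\gamma\|\mu-\mu'\|_H^{2h}\big),\qquad\gamma>0,\quad0<h\le1,\tag{15}
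$$
which are positive definite by [16]. They satisfy (3) and (12). For $h\le\frac12$ they also satisfy (8), because $t\mapsto t^{2h}$ is subadditive. Hence Corollary 4 covers the Gaussian kernel for every $\alpha$, and all the kernels (15) in the range (i). This holds for every characteristic $k$.

Our last result shows that the loss in (11) comes from algorithm (1) itself.

**Theorem 5.** *(a) For every $h\in(0,1]$ there is a kernel $K$ satisfying (3) with the following property. For large $N$, some $P\in\mathcal P_N$ gives*
$$
E\|f_{\hat D,\lambda}-f_\rho\|_\rho\ge cN^{-\frac{hr}{2r+1}}
$$
*for every $l$ and every choice of $\lambda>0$, including data-dependent choices.*

*(b) Let $K$ be the kernel (15) with $h<\frac12$, and let $c_0\ge2$. For large $N$, every $l$ and every deterministic $\lambda>0$,*
$$
\sup_{P\in\mathcal P_N}E\|f_{\hat D,\lambda}-f_\rho\|_\rho\ge cN^{-\frac{hr}{r+1}}.
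$$

## 3 Comparison and Discussion

The closest earlier result is Theorem 2 of [8]. Under (2)–(5), it gives algorithm (1) the rate $l^{-\frac{2\alpha r}{4\alpha r+1}}$ with
$$
N=l^{\frac{2\alpha(1+2r)}{h(4\alpha r+1)}}.\tag{16}
$$
Other algorithms have since been analyzed under (3), among them stochastic gradient descent [13] and coefficient-based regularization [12]. We know of no published bag size of smaller order than (16) for general Hölder kernels, and of no lower bound matching it.

Our results identify the setting in which (16) is sharp. By (11), this size suffices without assumption (2). By Theorem 5(a), it cannot then be reduced for algorithm (1) on the basis of (3)–(5). For $h=1$ it equals (14), so no algorithm can reduce it.

For $h<1$, Theorem 2 lowers the exponent for every Hölder kernel, under weaker assumptions than those of [8]: the factor $1+2r$ in (16) becomes $\max\{1+2hr,2r\}$. For example, take $r=\alpha=1$ and the kernels (15).

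- For the Laplace kernel ($h=\frac12$), the bag size falls from $l^{12/5}$ to the optimal $l^{8/5}$.
- For $h=\frac14$ it falls from $l^{24/5}$ to the optimal $l^{12/5}$, whereas algorithm (1) needs at least order $l^{16/5}$ by Theorem 5(b).

For the Gaussian kernel, Bachoc et al. [2] obtained a smaller bag size than [20]. Their argument uses that the leading part of the embedding error is centered given the labels. Theorem 3 shows that without such an assumption no improvement is possible uniformly over the class. The recent analysis in [10] likewise assumes that the label noise is centered given the bag.

In statistics, a failure of (2) is called *differential* measurement error [5]. It is known that such error can prevent identification; see, for instance, [9]. Theorems 2 and 3 give the exact order of this loss in distribution regression.

Several ingredients of our proofs have precedents. Instruments are a classical remedy for measurement error [5], and a kernel instrumental method appears in [17]. Our instruments differ in that they are built from the contaminated bag and are only approximately uncorrelated with the noise. The stabilizing effect of averaging over subsamples is familiar from subagging [3, 19]. The quantity $\Xi_D$ below comes from [8, 11]. Lemma 10 is a path construction in the spirit of [6]. The use of a randomly chosen rough function in Theorem 3(b) is a known device for lower bounds; see, for example, [15].

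Some cases are not settled here. We do not decide whether the term $N^{-h/2}$ is needed when $2r(1-h)>1$ and (8) fails. We also give no lower bound for the kernels (15) with $h<1$ outside the range (i). Still, every triple $(h,r,\alpha)$ is covered by Theorem 3 for some kernel. Indeed, let $\tau$ be a continuous affine function on $H$ with
$$
\tau(\mu_{\nu_p})=p-\tfrac12.\tag{17}
$$
Assouad's theorem [1] provides $\Lambda:\mathbb R\to\mathbb R^d$ with $|\Lambda(t)-\Lambda(t')|\asymp|t-t'|^h$. The kernel $1+\Lambda(\tau(\mu))\cdot\Lambda(\tau(\mu'))$ then satisfies (3), (12) and (iii). Finally, our lower bounds are worst-case statements whose hard models depend on $N$. They do not apply to the subclass defined by (2).

## 4 Bounding the Error with Sub-bag Instruments

Throughout this section we assume the hypotheses of Theorem 1. Unmarked norms and inner products of functions are those of $\mathcal H_K$. We regard $L_K$ also as an operator on $\mathcal H_K$, where $\|f\|_\rho=\|L_K^{1/2}f\|$. Condition (4) is equivalent to
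$$
f_\rho=L_K^{r-\frac12}v\ \text{ almost everywhere, for some }v\in\mathcal H_K\text{ with }\|v\|\le R,\tag{18}
$$
where $L_K^0=I$. We identify $f_\rho$ with this element of $\mathcal H_K$. Write
$$
\Phi_i=K_{\mu_{x_i}},\quad\hat\Phi_i=K_{\mu_{\hat x_i}},\quad\varepsilon_i=y_i-f_\rho(\mu_{x_i}),\quad d_i=f_\rho(\mu_{x_i})-f_\rho(\mu_{\hat x_i}),
$$
and define the operators
$$
T_\lambda=L_K+\lambda I,\qquad L_{K,D}f=\frac1l\sum_i\langle f,\Phi_i\rangle\Phi_i,\qquad Af=\frac1l\sum_i\langle f,\hat\Phi_i\rangle\Psi_i.
$$
Equation (7) reads $(A+\hat\lambda I)f=\frac1l\sum_iy_i\Psi_i$. It leads to the error decomposition
$$
(A+\hat\lambda I)(f_{\hat D,\lambda,m}-f_\rho)=\frac1l\sum_i\varepsilon_i\Psi_i+\frac1l\sum_id_i\Psi_i-\hat\lambda f_\rho.\tag{19}
$$

The operator $A$ need not be self-adjoint, so we work with its quadratic form. Put
$$
Q(u)^2=\frac1l\sum_i\big(\langle u,\Psi_i\rangle^2+\langle u,\hat\Phi_i\rangle^2\big)+\lambda\|u\|^2,
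$$
$$
V^2=\frac1{l\lambda}\sum_i\big(\|\Psi_i-\hat\Phi_i\|^2+\|\hat\Phi_i-\Phi_i\|^2\big),\qquad\Xi_D=\|T_\lambda^{-1/2}(L_K-L_{K,D})\|,
$$
and $W=1+V+\Xi_D/\sqrt\lambda$.

**Lemma 6.** *For every sample, every $\lambda>0$ and every $u\in\mathcal H_K$,*
$$
\langle(A+\hat\lambda I)u,u\rangle\ge\tfrac12Q(u)^2\qquad\text{and}\qquad\|T_\lambda^{1/2}u\|\le W\,Q(u).
$$
*In particular, $A+\hat\lambda I$ is invertible.*

*Proof.* Apply $2ab=a^2+b^2-(a-b)^2$ with $a=\langle u,\Psi_i\rangle$ and $b=\langle u,\hat\Phi_i\rangle$. By (6), the average of $(a-b)^2$ over $i$ is at most $(\hat\lambda-\lambda)\|u\|^2$. This proves the first inequality, and invertibility follows from coercivity.

Let $t=\|T_\lambda^{1/2}u\|$ and $t_D=\|(L_{K,D}+\lambda I)^{1/2}u\|$. The triangle inequality gives $t_D\le Q(u)+V\sqrt\lambda\|u\|$. Moreover,
$$
t^2=t_D^2+\langle T_\lambda^{-1/2}(L_K-L_{K,D})u,T_\lambda^{1/2}u\rangle\le t_D^2+\Xi_D\|u\|\,t,
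$$
so $t\le t_D+\Xi_D\|u\|$. Since $\sqrt\lambda\|u\|\le Q(u)$, the second inequality follows. □

For a random element $U$ of a normed space, write $|U|_p=(E\|U\|^p)^{1/p}$. The next lemma does not involve the labels and is proved in the appendix.

**Lemma 7.** *For each $p\ge2$ we have $|\mu_{\hat x_1}-\mu_{x_1}|_p\le C_pN^{-1/2}$, $|\Psi_1-\Phi_1|_p\le C_pm^{-h/2}$ and $|W|_p\le C_p$. The first two bounds hold in every model.*

The dependence of labels on bags enters through $E[\varepsilon_1\Psi_1]$. This vector vanishes under (2). Without (2) it is still small, because one label cannot be strongly correlated with many independent sub-bags at once.

**Lemma 8.** *We have $\|E[\varepsilon_1\Psi_1]\|\le Cm^{\frac{1-h}2}N^{-\frac12}$. Consequently, $Z=T_\lambda^{-1/2}\frac1l\sum_i\varepsilon_i\Psi_i$ satisfies*
$$
|Z|_2\le C\Big(\frac{\lambda^{-\frac1{4\alpha}}}{\sqrt l}+\frac{m^{\frac{1-h}2}}{\sqrt{\lambda N}}\Big).
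$$

*Proof.* Given $x_1$, the $q$ summands of $\Psi_1$ are i.i.d. By (3) and Jensen's inequality,
$$
E\|\Psi_1-E[\Psi_1\mid x_1]\|^2\le\frac{L^2}qE\|\mu_{\hat x_1^{(1)}}-\mu_{x_1}\|_H^{2h}\le\frac{L^2}q\Big(\frac{\sup_sk(s,s)}m\Big)^h.
$$
Since $E[\varepsilon_1\mid x_1]=0$, we have $E[\varepsilon_1\Psi_1]=E[\varepsilon_1(\Psi_1-E[\Psi_1\mid x_1])]$. The first claim follows from $|\varepsilon_1|\le2M$ and $q\ge N/(2m)$.

By independence of the $l$ triples,
$$
E\|Z\|^2\le\frac1\lambda\|E[\varepsilon_1\Psi_1]\|^2+\frac{4M^2}lE\|T_\lambda^{-1/2}\Psi_1\|^2.
$$
The last expectation is at most $2\mathcal N(\lambda)+2\lambda^{-1}|\Psi_1-\Phi_1|_2^2$. This is at most $C\lambda^{-1/(2\alpha)}$, because $m^{-h}\le\lambda\le1$. □

**Proposition 9.** *We have $E\|f_{\hat D,\lambda,m}-f_\rho\|_\rho\le C(\lambda^r+|Z|_2+|d_1|_2)$. Moreover, $|d_1|_2\le CN^{-h/2}$, and $|d_1|_2\le CN^{-hr}$ under (8).*

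*Proof.* Let $u=f_{\hat D,\lambda,m}-f_\rho$ and $\bar d=(\frac1l\sum_id_i^2)^{1/2}$. From (18) and $\|L_K^{r-1/2}T_\lambda^{-1/2}\|\le\lambda^{r-1}$ we get $|\langle f_\rho,u\rangle|\le R\lambda^{r-1}\|T_\lambda^{1/2}u\|$. Also, $\hat\lambda\le\lambda(1+V^2)\le\lambda W^2$. Taking the inner product of (19) with $u$ and applying Lemma 6 gives
$$
\tfrac12Q(u)^2\le\big(\|Z\|+RW^2\lambda^r\big)WQ(u)+\bar d\,Q(u).
$$
Therefore
$$
\|u\|_\rho\le WQ(u)\le2W^2\|Z\|+2RW^4\lambda^r+2W\bar d.
$$
The first claim follows from the Schwarz inequality and Lemma 7.

For $\mu,\mu'\in X_\mu$ put $e=K_\mu-K_{\mu'}$. The interpolation inequality for powers of a positive operator yields
$$
|f_\rho(\mu)-f_\rho(\mu')|\le R\|L_K^{r-\frac12}e\|\le R\|e\|^{2-2r}\|e\|_\rho^{2r-1}.
$$
Since $\|e\|_\rho\le\kappa\|e\|$, this is at most $C\|\mu-\mu'\|_H^h$. Under (8) we have $\|e\|_\rho\le L'\|\mu-\mu'\|_H^{2h}$, and the bound becomes $C\|\mu-\mu'\|_H^{2hr}$. Lemma 7 now gives both estimates for $d_1$. □

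## 5 Proofs of Main Results

Theorem 1 is the combination of Proposition 9 and Lemma 8.

*Proof of Theorem 2.* With the first choice of parameters, $1\le\lambda^{-1/h}\le N$. Hence $m\le N$, $m^{-h}\le\lambda$ and $m\le2\lambda^{-1/h}$. Since $r\ge\frac12$, we also have $\lambda\ge l^{-2\alpha/(2\alpha+1)}$, so Theorem 1 applies. The definition of $\lambda$ gives
$$
\frac{\lambda^{-\frac1{4\alpha}}}{\sqrt l}\le\lambda^r,\qquad\frac{m^{\frac{1-h}2}}{\sqrt{\lambda N}}\le\frac{\sqrt2\,\lambda^{-\frac1{2h}}}{\sqrt N}\le\sqrt2\,\lambda^r.
$$
This proves (10). The inequality $\frac h2\ge\frac{hr}{2hr+1}$ is equivalent to $2r(1-h)\le1$, and $hr\ge\frac{hr}{2hr+1}$ always holds. These facts justify omitting the last term in the two stated cases.

For (11), take $m=N$ in Theorem 1. The second choice of $\lambda$ satisfies $\lambda\ge N^{-h}$ and $N^{-h/2}\le N^{-h/2}\lambda^{-1/2}\le\lambda^r$. □

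The proof of Theorem 3 needs two lemmas. For large $N$ put
$$
J=\big\lceil N^{\frac{hr}{2hr+1}}\big\rceil,\qquad w=\frac J{\sqrt N},\qquad p_j=\frac12+\frac j{4\sqrt N}\quad(1\le j\le J).
$$
Then $J\ge2$, $p_j\in[\frac12,\frac34]$ and
$$
w^{2hr}\asymp J^{-1}.\tag{20}
$$
Let $b_j(S)=\binom NSp_j^S(1-p_j)^{N-S}$ for $0\le S\le N$. The first lemma shows that any small regression function with mean zero on this grid can be hidden completely from the observer.

**Lemma 10.** *Let $N$ be large and let $f_1,\dots,f_J$ be real numbers with sum zero. There is a function $\eta(j,S)$, vanishing for $S\in\{0,N\}$, such that $|\eta|\le2\sum_j|f_j|$ and*
$$
\sum_Sb_j(S)\eta(j,S)=f_j\quad\forall j,\qquad\sum_jb_j(S)\eta(j,S)=0\quad\forall S.\tag{21}
$$

*Proof.* The Kullback–Leibler divergence of $b_j$ from $b_{j+1}$ is at most
$$
\frac{N(p_{j+1}-p_j)^2}{p_{j+1}(1-p_{j+1})}\le\frac13.
$$
By Pinsker's inequality, $\min\{b_j,b_{j+1}\}$ has total mass at least $1-6^{-1/2}>0.59$. For large $N$, its mass on $\{1,\dots,N-1\}$ is at least $\frac12$. Normalizing this restriction gives, for $1\le j<J$, a probability mass function $a_j\le2\min\{b_j,b_{j+1}\}$.

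Put $F_j=f_1+\dots+f_j$. Then $F_0=F_J=0$ and $|F_j|\le\frac12\sum_i|f_i|$. With $a_0=a_J=0$, define
$$
\eta(j,S)=\frac{F_ja_j(S)-F_{j-1}a_{j-1}(S)}{b_j(S)}.
$$
The first sum in (21) equals $F_j-F_{j-1}=f_j$, and the second telescopes to zero. Finally, $|\eta(j,S)|\le2(|F_j|+|F_{j-1}|)$. □

For a probability vector $\pi$ on $\{1,\dots,J\}$, let $T_\pi=\sum_j\pi_j\,\varphi(p_j)\otimes\varphi(p_j)$ be the associated integral operator on $\mathcal H_K$. Write $\mathcal N_\pi$ for its effective dimension, and write $T$ for $T_\pi$ when $\pi$ is uniform.

**Lemma 11.** *Assume (12) and one of (i)–(iii), and let $N$ be large.*

*(a) There is a constant $c_*$, depending only on the kernels, $h$, $r$ and $\alpha$, such that $\mathcal N_\pi(\lambda)\le\frac{c_*}2\lambda^{-1/(2\alpha)}$ for all $\pi$ and all $\lambda>0$.*

*(b) There is $f=T^{r-1/2}v$ with $\|v\|\le R$ whose values $f_j=\langle f,\varphi(p_j)\rangle$ satisfy $\sum_jf_j=0$ and $c\le\sum_j|f_j|\le M/4$.*

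*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_\pi$, padded with zeros. For any subspace $F$ of dimension at most $n$, we have $\sum_{i>n}\lambda_i\le\max_j\operatorname{dist}(\varphi(p_j),F)^2$. Take $F$ to be spanned by the values of $\varphi$ at $n$ equally spaced points of $[p_1,p_J]$. Then (3) gives
$$
\sum_{i>n}\lambda_i\le C(w/n)^{2h}\qquad\forall n\ge1.\tag{22}
$$

(a) For $\lambda>1$ it suffices to use $\mathcal N_\pi(\lambda)\le\kappa^2/\lambda$. Let $\lambda\le1$, and note that $\mathcal N_\pi(\lambda)\le n+\lambda^{-1}\sum_{i>n}\lambda_i$ for every $n$.

In case (i), take $n=\lceil(w^{2h}/\lambda)^{1/(2h+1)}\rceil$. Using (20), (22) and $\operatorname{rank}T_\pi\le J$, we obtain
$$
\mathcal N_\pi(\lambda)\le1+C\min\Big\{J,\ (J^{1/r}\lambda)^{-\frac1{2h+1}}\Big\}\le1+C\lambda^{-\frac1{2h+1+1/r}}\le C\lambda^{-\frac1{2\alpha}}.
$$
In case (ii), approximate $\varphi$ by Taylor polynomials of degree less than $d$ on $n$ equal subintervals of $[0,1]$. This gives $\sum_{i>nd}\lambda_i\le C_dn^{-2d}$, and hence $\mathcal N_\pi(\lambda)\le C_d\lambda^{-1/(2d+1)}$. Choose $d$ with $2d+1\ge2\alpha$. In case (iii), $\mathcal N_\pi$ is bounded by the dimension of the subspace.

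(b) Let $\pi$ be uniform, with $L^2$-norm $\|\cdot\|_\pi$. By (12),
$$
2\sum_{i<i'}\lambda_i\lambda_{i'}=(\operatorname{Tr}T)^2-\operatorname{Tr}T^2\ge\frac{c_1}{J^2}\sum_{j,j'}|p_j-p_{j'}|^{2h}\ge cw^{2h}.
$$
By (22), the left side is at most $2\kappa^2\sum_{i\ge2}\lambda_i\le2\kappa^2\big(n\lambda_2+C(w/n)^{2h}\big)$. Taking $n$ to be a large constant shows that $\lambda_2\ge cw^{2h}$.

The span of the first two eigenvectors contains a nonzero $f$ with $\sum_jf_j=0$. Normalize it so that $\|f\|_\pi=\theta/J$, where $\theta>0$ is to be chosen. Within this span put $v=T^{1/2-r}f$. By (20),
$$
\|v\|\le\lambda_2^{-r}\|f\|_\pi\le C\theta,\qquad\sum_j|f_j|\le J\|f\|_\pi=\theta.
$$
Fix $\theta\le M/4$ with $C\theta\le R$. Since the $f_j$ have mean zero,
$$
\max_j|f_j|\le\max_{j,j'}|f_j-f_{j'}|\le Cw^h\|f\|\le Cw^h\lambda_2^{-1/2}\|f\|_\pi\le C\|f\|_\pi.
$$
It follows that $\sum_j|f_j|\ge J\|f\|_\pi^2/\max_j|f_j|\ge c$. □

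*Proof of Theorem 3.* Take $f$ and $v$ from Lemma 11, and $\eta$ from Lemma 10. Then $|\eta|\le M/2$.

(a) Draw $j$ uniformly, put $x=\nu_{p_j}$, and draw the bag from $x$. Let $S$ be the number of its points equal to $t_1$. In the model $P^\pm$, draw $y\in\{-M,M\}$ with conditional mean $\pm\eta(j,S)$.

By the first identity in (21), the regression function is $\pm f$. By Lemma 11 and (18), both models lie in $\mathcal P_N$. The conditional law of $j$ given the bag is proportional to $b_j(S)$. By the second identity in (21), $y$ is therefore uniform on $\{-M,M\}$ and independent of the bag in both models.

So $\hat D$ has the same law under $P^+$ and $P^-$. Every estimator then has risk at least $\|f\|_\rho\ge c/J$ in one of the two models. This proves (13) for large $N$. Discarding points from the bags shows that $\mathcal R_{l,N}$ is nonincreasing in $N$, which extends (13) to all $N$.

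(b) The label above depends on $j$, which the bag does not reveal. We mark each distribution with a tag that determines $j$ through a code unknown to the learner. Fix $l$ and $N$. Below, $n$ tends to infinity and $\zeta=\zeta(n)$ tends to zero sufficiently fast.

*The inputs.* Since $\tilde X$ is compact and has no isolated points, every open ball contains a Cantor set. Choose distinct tags $t^1,\dots,t^n$ within distance $\zeta$ of $t_1$, and a nonatomic probability measure $\nu$ supported within distance $\zeta$ of $t_0$. Choose a Borel map $\chi:\tilde X\to[0,1)$ that sends $\nu$ to the uniform law and vanishes at the tags.

Let $\omega=(j_a,\vartheta_a)_{a=1}^n$ consist of i.i.d. uniform elements of $\{1,\dots,J\}\times[0,1)$. Given $\omega$, the input is uniform on the $n$ distributions
$$
x^a=(1-p_{j_a})\nu+p_{j_a}\delta_{t^a}.
$$
Let $T_\omega$ be the resulting integral operator, and let $\pi(\omega)$ be the empirical law of the $j_a$. Continuity of the kernels shows that $\|K_{\mu_{x^a}}-\varphi(p_{j_a})\|$ and $\|T_\omega-T_{\pi(\omega)}\|$ tend to zero with $\zeta$, uniformly in $a$ and $\omega$.

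Both operators have rank at most $n$. By Weyl's inequality, the effective dimension of $T_\omega$ exceeds $\mathcal N_{\pi(\omega)}(\lambda)$ by at most
$$
n\min\Big\{1,\frac{\|T_\omega-T_{\pi(\omega)}\|}\lambda\Big\}\le n\|T_\omega-T_{\pi(\omega)}\|^{\frac1{2\alpha}}\lambda^{-\frac1{2\alpha}}.
$$
By Lemma 11(a), we can therefore choose $\zeta(n)$ so that (5) holds for every $\omega$.

*The labels.* Put $f_\omega=T_\omega^{r-1/2}v$ and $e_a=f_\omega(\mu_{x^a})-f_{j_a}$. The law of large numbers gives $\|T_\omega-T\|\to0$ in probability. Powers of positive operators are norm continuous, so $\max_a|e_a|\to0$ in probability. Call $\omega$ *good* if $\max_a|e_a|\le M/4$. For $0<S<N$ define
$$
\eta_\omega(a,S)=\eta(j_a,S)+\frac{e_a}{1-b_{j_a}(0)-b_{j_a}(N)}.
$$
The denominator is at least $\frac12$, so $|\eta_\omega|\le M$ for good $\omega$.

Suppose that a bag $\mathbf s=(s_1,\dots,s_N)$ contains $S\in\{1,\dots,N-1\}$ copies of $t^a$ and no other tag. Let $U$ be the fractional part of $\vartheta_a+\sum_i\chi(s_i)$, and put
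$$
G_\omega(\mathbf s)=\begin{cases}M&\text{if }M(2U-1)\le\eta_\omega(a,S),\\-M&\text{otherwise.}\end{cases}
$$
Put $G_\omega=0$ on all other bags. This is a symmetric Borel function.

Given $\omega$, $a$ and $S\in\{1,\dots,N-1\}$, the variable $U$ is uniform, because at least one point comes from $\nu$. Hence $E[G_\omega(\mathbf s)\mid x^a]=f_\omega(\mu_{x^a})$ for good $\omega$. For such $\omega$, the models $P_\omega^\pm$ with $y=\pm G_\omega(\mathbf s)$ belong to $\mathcal P_N$ and have regression functions $\pm f_\omega$.

*The risk.* Fix an estimator, which we may truncate to $[-M,M]$. Draw $\omega$, then independent uniform indices $a_0,\dots,a_l$, and then bags $\mathbf s_i$ from $x^{a_i}$ for $1\le i\le l$. Define $y_i^*$ in the same way as $G_\omega(\mathbf s_i)$, with $\eta(j_a,S)$ in place of $\eta_\omega(a,S)$. Let $\Omega$ be the event that $a_0,\dots,a_l$ are distinct. With probability tending to one, $\Omega$ holds, $\omega$ is good, and $y_i^*=G_\omega(\mathbf s_i)$ for all $i$.

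Given distinct indices, the pairs $(j_{a_i},\vartheta_{a_i})$ are i.i.d. uniform. The shift $\vartheta_{a_i}$ makes $U_i$ uniform and independent of $(j_{a_i},\mathbf s_i)$. By (21), the labels $y_i^*$ are therefore independent and symmetric given the indices, the bags and $j_{a_0}$.

Let $\hat f^\pm$ be the outputs of the estimator on the data $\{(\mathbf s_i,\pm y_i^*)\}_{i=1}^l$. Symmetry and the triangle inequality give
$$
E\Big[|\hat f^+(\mu_{x^{a_0}})-f_{j_{a_0}}|+|\hat f^-(\mu_{x^{a_0}})+f_{j_{a_0}}|\ \Big|\ \Omega\Big]\ge\frac2J\sum_j|f_j|\ge\frac{2c}J.
$$
All quantities are bounded, $\max_a|e_a|\to0$ in probability, and the $L^2$-norm dominates the $L^1$-norm. Thus the sum of the risks under $P_\omega^+$ and $P_\omega^-$, integrated over good $\omega$, is at least $2c/J-o(1)$. Letting $n\to\infty$ completes the proof. □

*Proof of Corollary 4.* The first assertion follows from Theorem 2 and (13). For the second, note that $\mathcal P_N$ contains every model satisfying (2), (4) and (5). In such a model the bags can be simulated from $\{(x_i,y_i)\}_{i=1}^l$. So $\mathcal R_{l,N}$ is also at least the one stage minimax risk. □

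*Proof of Theorem 5.* (a) With $\tau$ as in (17), put
$$
\phi(t)=|t|^h+\operatorname{dist}\big(t,\{2^{-j}:j\ge0\}\big)^h,\qquad K(\mu,\mu')=\phi(\tau(\mu))\,\phi(\tau(\mu')).
$$
This kernel satisfies (3). Choose $\tau_0=2^{-j}\asymp N^{-1/(4r+2)}$ and let $\sigma=\phi(\tau_0)=\tau_0^h$, so that $\sigma^{2r+1}\asymp N^{-h/2}$.

Let $x=\nu_{1/2+\tau_0}$ almost surely. The only nonzero eigenvalue of $L_K$ is $\sigma^2$. Hence $\mathcal N(\lambda)\le(\sigma^2/\lambda)^{1/(2\alpha)}$, and (5) holds for large $N$. Condition (4) reduces to $|E[y]|\le R\sigma^{2r}$.

Write $\hat\tau=\tau(\mu_{\hat x})$. Let $A_+$ and $A_-$ be the events that $\sqrt N(\hat\tau-\tau_0)$ lies in $[0,1]$ and in $[2,3]$, respectively. By the central limit theorem, both have probability at least some constant $b>0$ for large $N$. Since $3N^{-1/2}\le\tau_0/2$ for large $N$, on both events
$$
\phi(\hat\tau)=\hat\tau^h+(\hat\tau-\tau_0)^h\in[\sigma,3\sigma].
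$$
Each value taken on $A_-$ exceeds each value taken on $A_+$ by at least $(2^h-1)N^{-h/2}$.

Using independent randomization, set $\xi=\pm1$ with probability $b/\mathbb P(A_\pm)$ on $A_\pm$, and set $\xi=0$ otherwise. Then $\xi$ is symmetric. For $0<\theta\le M$, let $y=\theta\sigma\xi/\phi(\hat\tau)$, with $y=0$ when $\xi=0$. We have $|y|\le M$ and
$$
E[y]\ge\theta\sigma b\,\frac{(2^h-1)N^{-h/2}}{9\sigma^2}\ge c\theta\sigma^{2r}.
$$
Choose $\theta$ so that $E[y]=\min\{R,cM\}\sigma^{2r}$. The model then lies in $\mathcal P_N$, and (1) gives
$$
f_{\hat D,\lambda}(\mu_x)=\frac{\theta\sigma^2\sum_i\xi_i}{\sum_i\phi(\hat\tau_i)^2+l\lambda}.
$$
With probability at least $\frac12$, this is nonpositive for all $\lambda>0$. The risk is therefore at least $\frac12E[y]\ge cN^{-hr/(2r+1)}$.

(b) Denote the supremum by $\mathcal E$. We use input laws with one or two atoms. They satisfy (5), since $\mathcal N(\lambda)\le\min\{2,1/\lambda\}$ and $c_0\ge2$. It suffices to prove
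$$
\mathcal E\ge c\min\{1,\lambda\}^r\qquad\text{and}\qquad\mathcal E\ge\frac c{1+\lambda N^h}.\tag{23}
$$
Indeed, the first bound gives the claim when $\lambda\ge N^{-h/(r+1)}$, and the second gives it otherwise.

For the first bound, let $4\sigma=\min\{\lambda,\|\varphi(1)-\varphi(0)\|^2\}$ and choose $p$ with $\|\varphi(p)-\varphi(0)\|^2=4\sigma$. Let $x$ be uniform on $\{\nu_0,\nu_p\}$. The function with values $1$ and $-1$ at these atoms is an eigenfunction of $L_K$ with eigenvalue $\sigma$. So the noiseless labels $\pm a$, with $a=\min\{M,R\}\sigma^r$, satisfy (4).

Comparison with $f=0$ in (1) gives $\|f_{\hat D,\lambda}\|\le a/\sqrt\lambda$. The values of $f_{\hat D,\lambda}$ at the two atoms thus differ by at most $a$, while those of $f_\rho$ differ by $2a$. The error is at least $a/2$, which proves the first bound.

For the second bound, let $x=\nu_{1/2}$ almost surely, and write $\mu_*=\mu_x$ and $\hat\mu=\mu_{\hat x}$. Condition (4) now reads $|E[y]|\le R$. Le Cam's two-point bound, applied to labels $\pm M$ that are independent of the bag and have means $\pm c/\sqrt l$, gives
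$$
\mathcal E\ge c/\sqrt l.\tag{24}
$$

Put $G(\mu)=K(\mu_*,\mu)-E[K(\hat\mu,\mu)]$. By (8), $\|G\|_\infty\le CN^{-h}$. For some $\gamma'>0$,
$$
K(\mu_{\nu_p},\mu_{\nu_{p'}})=1-\gamma'|p-p'|^{2h}+O(|p-p'|^{4h}).
$$
By the central limit theorem and uniform integrability, $N^hG(\hat\mu)$ converges in law to a positive multiple of $g(Y)$. Here $Y$ is standard normal and $g(z)=E|z-Y|^{2h}-|z|^{2h}$. The function $g$ is continuous and positive at $0$, and it tends to $0$ at infinity because $2h<1$. So $g(Y)$ is not constant.

It follows that, for large $N$, the function $\xi=N^h(G-E[G(\hat\mu)])$ satisfies $\|\xi\|_\infty\le C$, $E[\xi(\hat\mu)]=0$ and $E[\xi(\hat\mu)^2]\ge c$. Define
$$
\psi=E[\xi(\hat\mu)K_{\hat\mu}]=E[\xi(\hat\mu)(K_{\hat\mu}-K_{\mu_*})]\in\mathcal H_K.
$$
Then $\|\psi\|_\infty\le CN^{-h}$ by (8), and
$$
\psi(\mu_*)-E[\psi(\hat\mu)]=E[\xi(\hat\mu)G(\hat\mu)]\ge cN^{-h}.\tag{25}
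$$

Take $y=\beta(\psi+\lambda\xi)(\hat\mu)$ with $\beta=\theta/(N^{-h}+\lambda)$, where the constant $\theta$ is small enough that $|y|\le\min\{M,R\}$. Then $f_\rho(\mu_*)=\beta E[\psi(\hat\mu)]$. Put $A=\frac1l\sum_i\hat\Phi_i\otimes\hat\Phi_i$, $\xi_i=\xi(\mu_{\hat x_i})$, and
$$
\bar\xi=\frac1l\sum_i\xi_i,\qquad\Delta=\frac1l\sum_i\xi_i(\hat\Phi_i-K_{\mu_*})-\psi,\qquad\delta^2=\frac1l\sum_i\|\hat\Phi_i-K_{\mu_*}\|^2.
$$
Independence and Lemma 7 give $|\bar\xi|_2\le Cl^{-1/2}$, $|\Delta|_2\le CN^{-h/2}l^{-1/2}$ and $|\delta|_4\le CN^{-h/2}$. The normal equation of (1) yields
$$
f_{\hat D,\lambda}-\beta\psi=\beta\lambda(A+\lambda I)^{-1}(\bar\xi K_{\mu_*}+\Delta).
$$
Since $|u(\mu_*)|\le\langle Au,u\rangle^{1/2}+\delta\|u\|$ for all $u\in\mathcal H_K$, we have $\sqrt\lambda\|(A+\lambda I)^{-1/2}K_{\mu_*}\|\le\sqrt\lambda+\delta$. Therefore
$$
E|f_{\hat D,\lambda}(\mu_*)-\beta\psi(\mu_*)|\le\beta E\big[(\sqrt\lambda+\delta)^2|\bar\xi|+(\sqrt\lambda+\delta)\|\Delta\|\big]\le\frac C{\sqrt l}.
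$$
Together with (25), this gives $\mathcal E\ge c/(1+\lambda N^h)-C/\sqrt l$. By (24), the subtracted term is at most $C\mathcal E$. The second bound in (23) follows. □

## Appendix

*Proof of Lemma 7.* We use Lemma 2 of [18]. It states that if $\xi_1,\dots,\xi_n$ are i.i.d. in a Hilbert space, with $\|\xi_1\|\le B$ and $E\|\xi_1\|^2\le\sigma^2$, then for $0<\delta<1$, with probability at least $1-\delta$,
$$
\Big\|\frac1n\sum_i\xi_i-E[\xi_1]\Big\|\le\frac{2B\log(2/\delta)}n+\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.
$$
Integrating this tail bound gives
$$
\Big|\frac1n\sum_i\xi_i-E[\xi_1]\Big|_p\le C_p\Big(\frac Bn+\frac\sigma{\sqrt n}\Big).\tag{26}
$$

Apply (26) to the bounded vectors $k(\cdot,s)$, conditioning on $x_1$ alone. We obtain $|\mu_{\hat x_1}-\mu_{x_1}|_p\le C_pN^{-1/2}$, and the same bound with $m$ in place of $N$ for each sub-bag. By (3) and the inequalities of Jensen and Minkowski,
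$$
|\Psi_1-\Phi_1|_p+|\hat\Phi_1-\Phi_1|_p\le C_pm^{-h/2}.
$$
Since $m^{-h}\le\lambda$, Minkowski's inequality in $L^{p/2}$ yields $|V|_p\le C_p$.

Next apply (26) to the Hilbert–Schmidt operators $T_\lambda^{-1/2}(\Phi_i\otimes\Phi_i)$, with $B=\kappa^2/\sqrt\lambda$ and $\sigma^2=\kappa^2\mathcal N(\lambda)$. This gives
$$
\frac{|\Xi_D|_p}{\sqrt\lambda}\le C_p\Big(\frac{\kappa^2}{l\lambda}+\kappa\sqrt{\frac{\mathcal N(\lambda)}{l\lambda}}\Big).
$$
The right side is bounded, by (5) and $\lambda\ge l^{-2\alpha/(2\alpha+1)}$. Hence $|W|_p\le C_p$. □
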